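# Tight Bounds for the Graph Theoretic Additive Approximation of Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahn, Mulchandani and Raghvendra [NeurIPS '19] approximate optimal transport on $n$ points within an additive error $\delta$ by running one scale of the Gabow–Tarjan algorithm. With $C$ the largest cost and $K=C/\delta$, they prove that it uses $O(K)$ phases and that its augmenting paths have total length $O(nK^2)$. We show that the worst-case total length is $\Theta(nK\min\{n,\sqrt K\})$, and that the bound on the phases is tight, for all $K$ up to $2^{\Omega(n)}$. In particular, for $K\le n^2$ the correct exponent of $K$ is $3/2$. The upper bound holds for arbitrary costs and needs no change to the algorithm. The lower bound holds in the plane, for both Euclidean and squared Euclidean costs. The length bound applies to every augmenting path algorithm whose intermediate plans are optimal for some $\delta$-perturbation of the costs, however it chooses its paths. The same construction gives planar instances whose partial transport cost has exponentially many linear pieces.

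## 1 Introduction

An instance of the transportation problem consists of demand nodes $A$ with demands $d_a$, supply nodes $B$ with supplies $s_b$, and a cost $c(a,b)\in[0,C]$ on each edge of $A\times B$. Let $n=|A|+|B|$, and suppose that the total supply $U$ does not exceed the total demand. A *transport plan* $\sigma$ assigns non-negative amounts to the edges without exceeding any supply or demand. Its *mass* $|\sigma|$ is the sum of these amounts, and it is *maximum* if $|\sigma|=U$. Its cost under a cost function $c'$ is $w_{c'}(\sigma)=\sum\sigma(a,b)c'(a,b)$. A node is *free* if some of its supply or demand is unused.

An *augmenting path* $P$ is a simple path from a free supply node to a free demand node. Pushing $r$ units along it adds $r$ to its odd (*forward*) edges and subtracts $r$ from its even (*backward*) edges. Its length $|P|$ is its number of edges.

The algorithm of Lahn, Mulchandani and Raghvendra [9], which we call LMR, finds a maximum plan whose cost is within $U\delta$ of the optimum. Write $K=C/\delta\ge 2$. LMR spends its time on searching, once per phase, and on updating the plan along the paths that it finds. The analysis in [9] bounds the updates by $O(nK^2)$, although the experiments there show far fewer. For geometric costs, where nearest neighbor structures speed up the searches, the updates dominate the bound. We ask how far this analysis can be improved, and whether a better choice of paths would help.

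**Related work:** Gabow and Tarjan [6] introduced the relaxed dual conditions used by LMR. They bounded the lengths of augmenting paths when the optimal cost is small, and [9] replaced that assumption by a dependence on $K$. Phatak *et al.* [11] showed that the intermediate plans of LMR approximate the *OT-profile*, the minimum cost as a function of the mass. They also gave an exact algorithm whose time is proportional to the number of pieces of the profile. A push-relabel alternative appears in [10], and a tight example for a related auction algorithm appears in [8]. We know of no earlier improvement to the path length bound of [9], and of no matching lower bound.

Minimum-cost flow can now be solved in almost-linear time [4], even combinatorially on dense graphs [7]. Our lower bounds therefore concern a method, and not the transportation problem itself.

Zadeh [12] showed that successive shortest paths can take exponentially many steps, and Disser and Skutella [5] gave a simpler doubling gadget for this purpose. Brunsch *et al.* [3] obtained lower bounds for general networks that survive perturbation of the costs. On the line, Angrick *et al.* [2] note that consecutive optimal partial matchings may share no edge.

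**Table 1.** Worst-case behavior of LMR. The lower bounds hold in the plane for $K\le 2^{\beta n}$, where $\beta>0$ is a constant.

| Quantity | Bound in [9] | This paper |
|---|---|---|
| Phases | $O(K)$ | $\Theta(K)$ |
| Augmenting paths | $O(nK)$ | $\Theta(nK)$ |
| Total path length | $O(nK^2)$ | $\Theta(nK\min\{n,\sqrt K\})$ |
| Time, arbitrary costs | $O(n^2K+nK^2)$ | $O(n^2K)$, tight for $K\ge n^2$ |

**Our results and approach:** Table 1 summarizes the results. For the upper bound (Section 2), we group the phases into about $\sqrt K$ windows. At the start of each window, the dual weights give a lower bound on the cost that the window must add. This leaves little room for long paths.

For the lower bound (Section 3), call a plan *$\delta$-certified* if it has minimum $c'$-cost among the plans of its mass, for some $c'$ with $|c'-c|\le\delta$ on every edge. A *$\delta$-certified schedule* is a sequence of such plans from the empty plan to a maximum plan. Each plan is obtained from its predecessor by pushing a positive real amount along an augmenting path. The perturbation $c'$ may change from plan to plan. Exact successive shortest paths produce such a schedule, and so does LMR under any tie-breaking rule.

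We construct planar instances on which every $\delta$-certified schedule has total length $\Omega(nK\min\{n,\sqrt K\})$. Hence LMR is worst-case optimal among these methods, including those that know the optimal plan in advance.

**Comparison with earlier constructions:** We use the gadget of [5]. The idea of placing many parallel unit paths inside doubling gadgets that tolerate perturbations is from [3]. Representing a capacitated arc by a supply node is classical [1].

The new difficulty is to make the paths long while the total integer supply stays $O(nK)$, and to do so with Euclidean distances. Take about $\log_2K$ nested gadgets and insert a wire of $W$ links at level $j$. The wire needs about $nW2^j$ units of supply. It also accumulates a perturbation of order $W\delta$, which the outer levels amplify to $WK2^{-j}\delta$. Both budgets are met at the middle level, where $W=2^j\approx\sqrt K$. We draw this network so that no edge of the complete bipartite graph provides a useful shortcut.

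**Extensions:** Section 4 gives a bound that is sensitive to the optimal cost, a consequence for the OT-profile, and a lower bound for arbitrary families of near-optimal plans.

### 1.1 Dual weights and perturbed costs

We recall what we need from [9, Sections 1.1 and 2]. Fix a constant $0<\varepsilon<1$, and let $\delta'=(1-\varepsilon)\delta$ and $\alpha=2nK/(\varepsilon U)$. LMR works with supplies $\overline s_b=\lfloor\alpha s_b\rfloor$, demands $\overline d_a=\lceil\alpha d_a\rceil$ and costs $\overline c=\lfloor 2c/\delta'\rfloor$. The total scaled supply is $\mathcal U\le 2nK/\varepsilon$. Let $\Lambda=\lfloor 2C/\delta'\rfloor+1$. The plan $\sigma$ and the dual weights $y(\cdot)$ have the following properties.

- **(F1)** If $\sigma(a,b)<\min\{\overline d_a,\overline s_b\}$, then $y(a)+y(b)\le\overline c(a,b)+1$. If $\sigma(a,b)>0$, then $y(a)+y(b)\ge\overline c(a,b)$.
- **(F2)** Every demand node has $y(a)\le0$, with equality if it is free.
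- **(F3)** All free supply nodes have the same weight $\lambda$, and no supply node has a larger weight. The value $\lambda$ never decreases, and $1\le\lambda\le\Lambda$ whenever a path is found.
- **(F4)** There are at most $\Lambda$ phases. Each one adjusts the weights and then, with the weights fixed, pushes positive integer amounts $r_P$ along augmenting paths $P$. On these paths, $y(a)+y(b)$ equals $\overline c(a,b)+1$ on forward edges and $\overline c(a,b)$ on backward edges.

To see (F3), note that the weights start at zero. Each Hungarian search raises all free supply nodes by the same positive integer and raises no supply node by more. The bound $\lambda\le\Lambda$ is [9, Lemma 2.2].

The next lemma is a form of the standard link between relaxed complementary slackness and perturbed costs. It is used for both of our bounds.

**Lemma 1.1.** *For any $\sigma$, $y(\cdot)$ and $\lambda$ maintained by LMR, there is a cost function $c'$ with $\overline c\le c'\le\overline c+1$ such that every plan $\sigma'$ of the scaled instance satisfies*
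$$w_{c'}(\sigma')-w_{c'}(\sigma)\ge\lambda(|\sigma'|-|\sigma|).$$
*In particular, $\sigma$ is $\delta$-certified for the scaled supplies and demands.*

*Proof.* Let $c'(a,b)$ be the point of $[\overline c(a,b),\overline c(a,b)+1]$ nearest to $y(a)+y(b)$. By (F1), $c'(a,b)\ge y(a)+y(b)$ wherever $\sigma'>\sigma$, and $c'(a,b)\le y(a)+y(b)$ wherever $\sigma'<\sigma$. Let $\Delta_v$ be the sum of $\sigma'-\sigma$ over the edges at $v$. Then
$$w_{c'}(\sigma')-w_{c'}(\sigma)\ge\sum_{a\in A}y(a)\Delta_a+\sum_{b\in B}(y(b)-\lambda)\Delta_b+\lambda(|\sigma'|-|\sigma|).$$
By (F2) and (F3), the coefficients in both sums are non-positive and vanish at free nodes. At every other node, $\Delta_v\le0$. Both sums are therefore non-negative. The last claim follows because $\delta'c'/2$ is within $\delta'/2$ of $c$. ∎

## 2 Upper bound on the length of augmenting paths

Let $\mathbb P$ be the set of paths found by LMR. As in [6, 9], the *net-cost* $\Phi(P)$ is the sum of $\overline c+1$ over the forward edges of $P$ minus the sum of $\overline c$ over its backward edges. By (F2)–(F4) this sum telescopes to the current value of $\lambda$. So net-costs lie in $[1,\Lambda]$ and never decrease. If pushing along $P$ turns $\sigma$ into $\sigma'$, then
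$$r_P\lceil|P|/2\rceil=r_P\Phi(P)-\big(w_{\overline c}(\sigma')-w_{\overline c}(\sigma)\big).\tag{1}$$
The analysis in [9] sums (1) over the whole execution and discards the cost term. We keep that term and sum over windows.

**Lemma 2.1.** *Let $\mathbb Q\subseteq\mathbb P$ consist of the paths whose net-cost lies in a given interval of length $g$, and let $R=\sum_{P\in\mathbb Q}r_P$. Then $\sum_{P\in\mathbb Q}r_P\lceil|P|/2\rceil\le gR+\mathcal U$.*

*Proof.* The paths of $\mathbb Q$ are consecutive in time. Let $\lambda$ be the net-cost of the first one, $\sigma$ the plan just before it, and $\sigma'$ the plan just after the last one. With $c'$ from Lemma 1.1,
$$w_{\overline c}(\sigma')-w_{\overline c}(\sigma)\ge w_{c'}(\sigma')-\mathcal U-w_{c'}(\sigma)\ge\lambda R-\mathcal U.$$
Now sum (1) over $\mathbb Q$ and use $\Phi(P)\le\lambda+g$. ∎

**Theorem 2.2.** *For arbitrary costs,*
$$\sum_{P\in\mathbb P}|P|\le\sum_{P\in\mathbb P}r_P|P|\le\mathcal U\min\{n,4\lceil\sqrt\Lambda\rceil\}=O(nK\min\{n,\sqrt K\}).$$

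*Proof.* Let $g=\lceil\sqrt\Lambda\rceil$, and cover $(0,\Lambda]$ by $g$ disjoint intervals of length $g$. Since $\sum r_P=\mathcal U$, Lemma 2.1 gives $\sum r_P\lceil|P|/2\rceil\le2g\mathcal U$. The other bound follows from $|P|<n$. ∎

The searches take $O(n^2)$ time per phase, so LMR runs in $O(n^2K)$ time for every $K$.

## 3 Lower bound in the plane

**Theorem 3.1.** *There are absolute constants $K_0,\beta>0$ with the following property. Let $p\in[1,2]$ and $K_0\le K\le2^{\beta n}$, and let $\alpha\ge nK$ be an integer. There are two probability distributions, supported on $n$ distinct points of $\mathbb R^2$ in total and with masses that are multiples of $1/\alpha$, such that for $c(a,b)=\|a-b\|^p$ and $\delta=C/K$:*

1. *Every $\delta$-certified schedule uses $\Omega(nK)$ paths, of total length $\Omega(nK\min\{n,\sqrt K\})$.*
2. *If $\alpha=4nK$, then every execution of LMR with $\varepsilon=1/2$ is such a schedule and has $\Omega(K)$ phases.*

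The value $\varepsilon=1/2$ is the one used in the experiments of [9]. We take $K_0=2^{52}$ and $\beta=1/4000$, with no attempt to optimize them. We multiply all masses by $\alpha$, so that they are integers.

**Definitions and notations:** Let $\rho=2^{1/p}\in[\sqrt2,2]$ and $k=\lfloor\log_2K\rfloor-50$. Let $W=2^j$ be the largest power of two that is at most $\min\{2^{k/2},n/4000\}$. Then $1\le j\le k/2$ and $W=\Omega(\min\{n,\sqrt K\})$. For $0\le i\le k$, let $h_i=16\rho^i$. Let $z_i=h_i$ for $i<j$, and $z_i=h_i+W$ for $i\ge j$. Note that $4\rho^i\le h_i-h_{i-1}\le8\rho^i$. An integer $m\ge n/2$ is fixed below.

### 3.1 The construction

**First step (network):** Place *terminals* $s_i=(-z_i,0)$ and $t_i=(z_i,0)$ for $0\le i\le k$. Level $0$ consists of the *central arc* $s_0\to t_0$, drawn along the axis, with capacity $m$. Each level $i\ge1$ has four arcs of capacity $u_i=m2^{i-1}$:

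- the *straight arcs* $s_i\to s_{i-1}$ and $t_{i-1}\to t_i$, drawn along the axis;
- the *cross arc* $s_i\to t_{i-1}$, drawn with corners $(-z_i,h_i)$ and $(z_{i-1},h_i)$;
- the *cross arc* $s_{i-1}\to t_i$, drawn with corners $(-z_{i-1},-h_i)$ and $(z_i,-h_i)$.

A cross arc consists of three *segments*. Each straight arc of level $j$ also consists of three segments: a middle one of length $W$, called *fine*, and two of length $(h_j-h_{j-1})/2$. Every other arc is one segment. We add a *sink segment* of level $k$, directed from $t_k$ to $a^*=(z_k+\rho^k,0)$.

The cross arcs on each side of the axis are strictly nested. Thus two segments can meet only at a common endpoint. They then form an angle of $90^\circ$ or $180^\circ$, and their levels differ by at most one.

**Second step (links):** Cut each fine segment into $W$ *fine links* of length $1$. Cut every other segment, of level $i$ and length $L$, into $\lceil L/\rho^i\rceil$ equal *coarse links*. These have length between $\rho^i/2$ and $\rho^i$. A link inherits the direction, level and capacity of its arc. The sink segment is a single link, whose capacity is fixed below.

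An arc of level $i$ has at most $n_i$ links, where $n_i=65$ for $i<j$, $n_j=65+2W$, and $n_i=65+2W2^{-i/2}$ for $i>j$. Since $W=2^j\le2^{k/2}$, summing over $0\le i\le k$ gives
$$\sum n_i2^{-i}\le134,\qquad\sum n_i2^i\le139\cdot2^k,\qquad\sum n_i\le65(k+1)+6W.\tag{2}$$

Define
$$D_i=4\sum_{l\le i}n_l,\qquad T_0=0,\qquad T_i=2T_{i-1}+D_i+1.$$
The first bound in (2) gives $\sum D_i2^{-i}\le1072$, so $D_i,T_i\le1100\cdot2^i$. We give each link a *toll*. The first link of each cross arc of level $i$ has toll $T_i$, the sink link has toll $2^{15+k}$, and all other links have toll $0$.

**Third step (points):** The demand points are the endpoints of the links, which we call *vertices*. The drawing lies in $[-17\rho^k,18\rho^k]\times[-16\rho^k,16\rho^k]$, so its diameter is less than $48\rho^k$. One supply point is the *source* $b^*=(-z_k-50\rho^k,0)$. All other supply points will lie on links.

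It follows that $C$ is attained at $b^*$, does not depend on where the other supply points are placed, and is at most $(98\rho^k)^p<2^{14+k}$. So $\delta=C/K$ is already determined, and $1/\delta\ge2^{36}$. We measure costs by $\hat c=c/\delta$, so that a permitted perturbation has size at most $1$. For any vertices $v,v'$ and any point $b$ of the drawing,
$$\hat c(v,b^*)-\hat c(v',b)\ge2^{36}(50^p-48^p)2^k\ge2^{37+k}.\tag{3}$$

On each link, place a supply point $b$ so that $\hat c(\text{head},b)-\hat c(\text{tail},b)$ equals the toll. Such a point exists by continuity. The difference is $0$ at the midpoint, and at the tail of a coarse link of level $i$ it is at least $2^{34+i}$. The supply of $b$ is the capacity of the link.

There is one exception, the first link of the central arc, which we call the *split link*. On it we place $m$ distinct points of supply $1$. They lie so close to the midpoint that the difference above is in $[-1,1]$.

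The source has supply $F=m2^k$, and $a^*$ has demand $F$. The demand of every other vertex is the total capacity of the links that leave it.

By (2), there are at most $1000(k+W)\le n/2$ points besides the $m$ unit points. We choose $m$ so that there are exactly $n$ points. Again by (2), the total supply outside the sink link is at most $279F$, whereas $\alpha\ge2^{50}F$. We choose the capacity of the sink link so that the total supply is $\alpha$; this capacity exceeds $F$. The total demand is then also $\alpha$. Let $M=\alpha-F$ be the total supply on the links.

### 3.2 Certified plans are forced

For $0\le x\le F$, let $x_i$ be the distance from $x$ to the nearest multiple of $m2^{i+1}$. Then $x_k=x$ and $x_{i-1}=\min\{x_i,2u_i-x_i\}$. Define a flow $f_x$ as follows:

- each straight arc of level $i$ carries $\min\{x_i,u_i\}$;
- each cross arc of level $i$ carries $\max\{x_i-u_i,0\}$;
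- the central arc carries $x_0$, and the sink link carries $x$.

The straight and cross values at level $i$ have sum $x_i$ and difference $x_{i-1}$. So $f_x$ is a flow of value $x$ from $s_k$ to $a^*$.

A plan is *canonical for $x$* if $b^*$ sends $x$ to $s_k$, and each link $e$ sends $f_x(e)$ of its supply to its head and the rest to its tail. For the split link, these amounts are totals over its $m$ points. Such a plan has mass $M+x$ and leaves no node free except possibly $b^*$ and $a^*$.

The *ends* of a supply point are the two endpoints of its link, and the only end of $b^*$ is $s_k$. Call a function $\pi$ on the vertices *tame* if it satisfies two conditions:

- $|\pi(v)|\le2^{16+i}$ for every vertex $v$ on a segment of level $i$;
- $\pi$ changes by at most $2$ across each fine link.

The next lemma, proved in Supplement A, rules out shortcuts.

**Lemma 3.2.** *Let $\pi$ be tame, let $b$ be a supply point, and let $v$ be a vertex that is not an end of $b$. Then some end $o$ of $b$ satisfies $\hat c(v,b)-\hat c(o,b)>|\pi(v)-\pi(o)|+2$.*

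In Supplement B we build a tame dual solution for every perturbation of the costs, which gives the following.

**Lemma 3.3.** *For $0\le x\le F$, every $\delta$-certified plan of mass $M+x$ is canonical for $x$.*

### 3.3 Length of a certified schedule

We first show that a schedule cannot skip any part of this sequence of plans.

**Lemma 3.4.** *Every $\delta$-certified schedule contains a plan of mass $M$.*

*Proof.* Let $\sigma'$ be its first plan of mass greater than $M$, say $M+x$. It arises from a plan $\sigma$ by pushing $r\ge x$ units. Suppose that $r>x$. By Lemma 3.3, $b^*$ sends only $x$ units in $\sigma'$, so the path starts at some $b\ne b^*$. Thus in $\sigma$ the point $b$ is free while $b^*$ sends a positive amount. Let $b$ take over a small part of that amount. By (3), this lowers the cost under every permitted perturbation, which contradicts the certification of $\sigma$. Hence $r=x$ and $|\sigma|=M$. ∎

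**Lemma 3.5.** *Suppose that pushing $r$ units along an augmenting path turns a plan canonical for $x$ into a plan canonical for $x'=x+r$. Then $|x_i'-x_i|=r$ for every $i$, and $r\le1$.*

*Proof.* The amount on every edge changes by $0$ or $\pm r$. We have $x_k'-x_k=r$. Suppose that $|x_i'-x_i|=r$ for some $i\ge1$. The straight and cross values at level $i$ are non-decreasing functions of $x_i$ with sum $x_i$, and each is the amount on an edge. So exactly one of them changes, and their difference $x_{i-1}$ changes by $\pm r$.

In particular $x_0$ changes, so the amount on an edge at some unit point changes. That change has size $r$, and hence $r\le1$. ∎

*Proof of Theorem 3.1.* By Lemmas 3.3 and 3.4, a certified schedule ends with a sequence of canonical plans in which $x$ increases from $0$ to $F$. By Lemma 3.5, this takes at least $F=m2^k=\Omega(nK)$ paths. Each $x_i$ is a piecewise linear function of $x$ with slopes $\pm1$, so the same lemma shows that $x_i$ is monotone during each step.

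The set of $x\in[0,F]$ with $x_j<u_j$ has measure $F/2$. Every step whose interval overlaps this set changes the flow on both straight arcs of level $j$. There are at least $F/2$ such steps, since each has $r\le1$. The path of such a step contains two edges at the supply point of each of the $2W$ fine links. The total length is therefore at least
$$(F/2)\cdot4W=\Omega(nK\min\{n,\sqrt K\}).$$

For the second claim, $4nK$ is the scaling factor of LMR when $U=1$ and $\varepsilon=1/2$. Its rounding thus leaves our integer masses unchanged, and its execution is a certified schedule by Lemma 1.1.

As $x$ increases, $x_0$ sweeps the interval $[0,m]$ exactly $2^k$ times, in alternating directions. Take a link of the central arc other than the split link, and consider the edge from its supply point to its head. This is a forward edge of every path in an increasing sweep, and a backward edge of every path in a decreasing sweep. By (F4), no edge is used in both directions within one phase. Hence there are at least $2^k=\Omega(K)$ phases. ∎

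## 4 Extensions and Conclusion

We have determined the worst-case number of phases, number of paths and total path length of LMR. For planar Euclidean and squared Euclidean costs, the introduction of [9] announces a time of $\tilde O(nK)$, while its Section 4 derives $\tilde O(nK^2)$. With the per-phase search bounds quoted there, Theorem 2.2 improves the latter to $\tilde O(nK^{3/2})$. By Theorem 3.1, an implementation that updates the plan edge by edge needs $\Omega(nK^{3/2})$ time for $K\le n^2$, however fast its searches are. Such an implementation cannot attain the former bound.

**Small optimal cost:** Let $U=1$ and let $w^*$ be the optimal cost. Then the total path length is also
$$O\big(nK(\log K+\sqrt{(w^*/\delta)\log K})\big).$$

To prove this, let $Z=\sum r_P\lceil|P|/2\rceil$ and $J=\lfloor\log_2\Lambda\rfloor+1$. Let $R_i$ be the mass pushed at net-costs in $[2^i,2^{i+1})$. If $R_i>0$, cut this range into $\lceil\sqrt{2^iR_i/\mathcal U}\rceil$ equal intervals. By Lemma 2.1, the range contributes at most $2\sqrt{2^iR_i\mathcal U}+\mathcal U$ to $Z$.

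Let $\overline w$ be the $\overline c$-cost of the final plan. By (1), $\sum2^iR_i\le\overline w+Z$. The Cauchy–Schwarz inequality then gives $Z\le2\sqrt{J\mathcal U(\overline w+Z)}+J\mathcal U$, so $Z=O(J\mathcal U+\sqrt{J\mathcal U\overline w})$. Finally, [9, Lemmas 1.1 and 2.1] bound the $c$-cost of the final plan by $\alpha w^*+\delta'\mathcal U$. Hence $\overline w=O(nK(1+w^*/\delta))$, and the claim follows.

**The OT-profile:** On the instance of Section 3, the OT-profile has a breakpoint at $M+lm$ for every integer $0<l<2^k$. Otherwise, averaging optimal plans of masses $M+lm\pm\eta$, for a small $\eta>0$, would give an optimal plan of mass $M+lm$. Its flow on the central arc would be $\eta$ or $m-\eta$, whereas Lemma 3.3 requires $0$ or $m$.

Taking $K=2^{\beta n}$ gives planar instances whose profile has $2^{\Omega(n)}$ pieces, for every $p\in[1,2]$. So the exact algorithm of [11] takes exponential time already in the plane.

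**Arbitrary near-optimal plans:** Theorem 2.2 says that the plans of LMR, divided by $\alpha$, move a total $\ell_1$-distance of $O(\min\{n,\sqrt K\})$ when $U=1$. This cannot be improved even if we drop both augmenting paths and certification. The following lemma, proved in Supplement C, is a quantitative version of the example in [2].

**Lemma 4.1.** *Let $n\ge4$ and $K\ge128$. There are two uniform distributions on at most $n$ points of the line, with squared Euclidean costs and $\delta=C/K$, and masses $\mu_0<\dots<\mu_l$, with the following property. If each $\sigma_i$ has mass $\mu_i$ and costs at most $\delta$ more than the optimum for that mass, then $\sum_i\|\sigma_{i+1}-\sigma_i\|_1=\Omega(\min\{n,\sqrt K\})$.*

Theorem 3.1 has limits. Dynamic trees can push along a path without visiting its edges, although the bounds on paths and phases still apply. The theorem does not cover algorithms that use several cost scales, or that first change the instance by merging or discarding points. Its constants are also too large to say anything about practical input sizes. Two questions remain:

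- Does Theorem 3.1 hold in the plane for every $p>2$?
- Does it hold when all masses are within a constant factor of each other?

## Supplement A: Proof of Lemma 3.2

**Separation of segments.** We first show that disjoint segments $\Sigma$ and $\Sigma'$, of levels $I\ge i'$, are at distance at least $\rho^I$. Both are axis-parallel, so their projections on one of the axes are disjoint.

The first coordinate of an endpoint of $\Sigma$ is $\pm z_I$, $\pm z_{I-1}$, the coordinate of an end of a fine segment (if $I=j$), or $z_k+\rho^k$ (if $I=k$). Each of these differs by at least $\rho^I$ from every other first coordinate of a segment endpoint. This follows from $h_i-h_{i-1}\ge4\rho^i$, $W\ge\rho^j$ and $\rho\le2$. Likewise, the heights $\pm h_I$ differ by at least $\rho^I$ from every other height of a segment endpoint.

One case remains: the horizontal projections overlap, $\Sigma$ touches the axis, and $\Sigma'$ is horizontal at height $\pm h_{i'}$. The first coordinates on $\Sigma$ have absolute value at least $z_{I-1}$, and those on $\Sigma'$ have absolute value at most $z_{i'}$. So $i'\ge I-1$, and the distance is at least $h_{i'}\ge\rho^I$.

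**Reduction.** It suffices to find an end $o$ of $b$ and a number $\Delta\ge1$ such that
$$\|v-b\|-\|o-b\|\ge2^{-9}\Delta\qquad\text{and}\qquad|\pi(v)-\pi(o)|\le2^{17}\Delta^p.\tag{4}$$
Indeed, $(d+\eta)^p-d^p\ge\eta^p$ for $d,\eta\ge0$. So (4) gives
$$\hat c(v,b)-\hat c(o,b)\ge2^{36-18}\Delta^p>2^{17}\Delta^p+2.$$

**Supply points on links.** Let $b$ lie on a link $e$ of a segment $\Sigma$, and let $v$ lie on a segment $\Sigma'$. Let $I$ be the larger of their levels. For $\Delta=\rho^I$ we have $\Delta^p=2^I$, so the second part of (4) holds by tameness.

If $\Sigma$ and $\Sigma'$ are disjoint, let $o$ be the end of $e$ nearer to $b$. Then $\|o-b\|\le\rho^I/2$ and $\|v-b\|\ge\rho^I$, so (4) holds with $\Delta=\rho^I$.

Otherwise, walk from $b$ to $v$ inside $\Sigma\cup\Sigma'$, and let $o$ be the end of $e$ on this walk. The walk is straight or has one right-angle turn, so
$$\|v-b\|^2\ge\|o-b\|^2+\|v-o\|^2.\tag{5}$$
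There are two cases.

- *The walk from $o$ to $v$ contains a coarse link.* Its level is at least $I-1$, so $\|v-o\|\ge\rho^I/4$. Also $\|o-b\|\le\rho^I$. Since $\sqrt{d^2+\eta^2}-d$ decreases in $d$, (5) gives $\|v-b\|-\|o-b\|\ge(\sqrt{17/16}-1)\rho^I$. So (4) holds with $\Delta=\rho^I$.
- *The walk from $o$ to $v$ consists of $q\ge1$ fine links.* A fine segment meets only collinear segments, so $\|v-b\|-\|o-b\|=q$. By tameness, $|\pi(v)-\pi(o)|\le2q$. So (4) holds with $\Delta=q$.

**The source.** Let $b=b^*$ and $o=s_k$. No vertex lies to the left of $s_k$, so (5) holds. The two segments at $s_k$ consist of coarse links of level $k$. Every other segment lies at height $h_k$ or has all first coordinates at least $-z_{k-1}$. Hence $\|v-o\|\ge\rho^k/2$. Since $\sqrt{50^2+1/4}-50>2^{-9}$, (4) holds with $\Delta=\rho^k$. ∎

## Supplement B: Proof of Lemma 3.3

Fix $x$ and a cost function $c'$ with $|c'-\hat c|\le1$. We show that every plan of mass $M+x$ with minimum $c'$-cost is canonical.

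**Perturbed tolls.** The *perturbed toll* of a supply point $b$ on a link is $c'(\text{head},b)-c'(\text{tail},b)$. Every link other than the split link takes the perturbed toll of its supply point.

For the split link, sort the $m$ points by increasing perturbed toll, and use the value at rank $l=\max\{1,\lceil x_0\rceil\}$. Let $\sigma^\circ$ be the canonical plan that sends the $x_0$ units to the head in this order. In $\sigma^\circ$, points of rank below $l$ use only the head, and points of rank above $l$ use only the tail.

Perturbation changes a toll by at most $2$, or by at most $3$ on the split link. The central arc has $32$ links. So for every arc of level $i$, the sum of the perturbed tolls is within $2n_i$ of the sum of the tolls. The latter is $T_i$ for a cross arc and $0$ for any other arc.

**A potential.** Call level $i\ge1$ *low* if $x_i\le u_i$, and *high* otherwise. At a low level the cross arcs are empty in $f_x$, and at a high level the straight arcs are full. Call these arcs *idle*, and call all other arcs *active*.

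The active arcs of level $i$ match $\{s_i,t_i\}$ with $\{s_{i-1},t_{i-1}\}$. So the active arcs form an undirected path through all terminals. Deleting the first link of every idle arc therefore leaves a spanning tree. Set $\pi(s_0)=0$, and let $\pi(\text{head})-\pi(\text{tail})$ equal the perturbed toll on every tree link.

The tree path from $s_0$ to a vertex $v$ on an arc of level $i$ uses only arcs of level at most $i$. Hence
$$|\pi(v)|\le2\sum_{i'\le i}T_{i'}+2D_i\le4T_i+2D_i<2^{13+i}.$$
The sink link has toll $2^{15+k}$, so $2^{13+k}<\pi(a^*)\le2^{16+k}$. Every fine link is a tree link with toll $0$. Thus $\pi$ is tame, and $a^*$ is its unique maximizer.

**The deleted links.** The *rise* of an arc or link is the value of $\pi$ at its head minus the value at its tail. Let $q_i=\pi(t_i)-\pi(s_i)$. We claim that
$$-D_i\le q_i\le2T_i+D_i.\tag{6}$$
For $i=0$, we have $|q_0|\le2n_0$. If (6) holds for $i-1$, then
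$$q_{i-1}+4n_i\le2T_{i-1}+D_i<T_i.\tag{7}$$
Following the active arcs gives $|q_i-q_{i-1}|\le4n_i$ at a low level, and $|q_i-(2T_i-q_{i-1})|\le4n_i$ at a high level. In both cases (6) follows, using (7) for the lower bound at a high level.

Pair the two arcs of level $i$ that leave $s_i$, and pair the two that enter $t_i$. In each pair, the rise of the cross arc equals the rise of the straight arc plus $q_{i-1}$. We apply (7) in each case.

- At a low level, each cross arc has rise at most $q_{i-1}+2n_i<T_i-2n_i$. This is less than the sum of its perturbed tolls. So its deleted link has rise strictly below its perturbed toll.
- At a high level, each straight arc has rise at least $T_i-2n_i-q_{i-1}>2n_i$. So its deleted link has rise strictly above its perturbed toll.

**Duality.** For each supply point $b$, let $y(b)=\min_v\big(c'(v,b)-\pi(v)\big)$. Call an edge $(v,b)$ *tight* if it attains this minimum. By Lemma 3.2, only edges from $b$ to its ends can be tight. If $b$ lies on a link, its tail is tight exactly when the rise is at most the perturbed toll of $b$. Its head is tight exactly when the rise is at least that value.

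Consequently, $\sigma^\circ$ uses only tight edges. On the deleted link of an empty idle arc only the tail is tight, and on that of a full idle arc only the head is tight. Moreover, (3) and tameness give $y(b^*)>y(b)$ for every $b\ne b^*$.

Let $\sigma$ be any plan of mass $M+x$, and let $\sigma(v)$ denote the total amount on the edges at a node $v$. Then
$$w_{c'}(\sigma)\ge\sum_{v\in A}\pi(v)\sigma(v)+\sum_{b\in B}y(b)\sigma(b),$$
with equality exactly when $\sigma$ uses only tight edges. The nodes $a^*$ and $b^*$ have the strictly largest coefficients on their sides, and the other nodes on each side have total mass $M$. So the right-hand side is minimized exactly when no node other than $a^*$ and $b^*$ is free.

The plan $\sigma^\circ$ meets both conditions, and hence so does every optimal plan. In such a plan, the amounts sent to the heads of the links form a flow of value $x$ from $s_k$ to $a^*$. This flow agrees with $f_x$ on the deleted links. Conservation determines it on the spanning tree, so it equals $f_x$. ∎

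## Supplement C: Proof of Lemma 4.1

Let $N=2\lfloor\min\{n/4,\sqrt{K/128}\}\rfloor$. For $1\le i\le N$, place a supply of $1/N$ at $-i$ and a demand of $1/N$ at $i$. Then $C=4N^2$ and $\delta\le1/8$. We use the masses $t/N$ for $t=N/2,\dots,N$.

Let $\ell(e)$ be the distance between the endpoints of an edge $e$. Any plan $\sigma$ of mass $t/N$ satisfies $\sum_e\sigma(e)\ell(e)\ge t(t+1)/N$, because this sum is smallest when the $t$ innermost points on each side are used. The identity $\ell^2=(\ell-t-1)^2+2(t+1)\ell-(t+1)^2$ then gives
$$w_c(\sigma)\ge\frac{t(t+1)^2}{N}+\sum_e\sigma(e)\big(\ell(e)-t-1\big)^2.$$
Sending $-i$ to $t+1-i$ for every $i\le t$ costs exactly $t(t+1)^2/N$. So a plan within $\delta$ of the optimum puts mass at most $1/8$ on edges with $\ell\ne t+1$. It therefore puts mass at least $3/8$ on edges with $\ell=t+1$.

The plans for $t$ and $t+1$ thus differ by at least $1/4$ on the edges with $\ell=t+1$, and by at least $1/4$ on those with $\ell=t+2$. Summing over the $N/2$ consecutive pairs gives a total of at least $N/4=\Omega(\min\{n,\sqrt K\})$. ∎
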